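# Covering Number as a Tight Complexity Measure for POMDP Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

A small covering number of the reachable belief space makes planning in a partially observable Markov decision process (POMDP) easy. Experiments suggest that a large one makes it hard. We prove such a converse for *every* transition and observation model, with the model fixed and the task posed on it allowed to vary.

Exact planning takes time linear in the covering number $N$ at radius zero, and it is at least as hard as satisfiability of circuits with $\log_2 N$ inputs. Under a form of FPT ≠ W[1], a class of models therefore has a polynomial-time planner if and only if these covering numbers are polynomial. For approximate planning, we prove a converse at positive radius for tasks on two copies of the model. It gives the same dichotomy for blind and deterministic models. For reformulations of the POMDP as an MDP or a linear program, we obtain lower bounds of $N^{\Omega(1)}$ with no complexity assumption. Finally, planning is either polynomial or NP-hard for each fixed model whose belief updates are invertible or are resets.

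## Introduction

Some POMDPs with thousands of states are solved in seconds, while others with a dozen resist exact solution. A theory of POMDP planning should say which property of a model accounts for the difference. The leading candidate is the *covering number*, the number of small balls needed to contain the beliefs that the agent can reach. Hsu, Lee, and Rong (2007) showed that approximate planning takes time polynomial in it. Zhang, Littman, and Chen (2012) estimated it on benchmark problems and found that it separated the easy problems from the hard ones, where state-space size did not. They suggested that difficulty is inherent in a POMDP and that the covering number captures it.

Later theory has supported one direction of this suggestion. Small covers help heuristic search (Zhang, Hsu, and Lee 2014) and off-policy evaluation (Zhu and Lu 2026). Other sufficient conditions for efficient planning have also appeared, including observability (Golowich, Moitra, and Rohatgi 2022) and decodability (Dobson, Jog, and Shiu 2026). The known hardness results, from Papadimitriou and Tsitsiklis (1987) and Lusena, Goldsmith, and Mundhenk (2001) to Golowich et al., encode a formula in specially designed transitions. They show that *some* models with large covering numbers are hard. They leave open whether another model with an equally large covering number could be easy because of a structure that the covering number misses.

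The corresponding question has been answered for constraint satisfaction and graphical models. If the graph is fixed and the constraints or potentials vary, small treewidth is necessary for tractability as well as sufficient (Grohe 2007; Chandrasekaran, Srebro, and Harsha 2008; Marx 2010). We show that the covering number plays this role for POMDPs. We fix the hidden states, transitions and sensors. We vary the *task*, a fully observed graph that says which actions are available and how they are rewarded. Table 1 lists the results. We know of no earlier lower bound on planning time in terms of the covering number that applies to every model.

| Problem | Copies of the model | Lower bound for every model | Theorem |
|---|---|---|---|
| Exact planning | 1 | Circuit-SAT with $\log_2 N$ inputs | 1 |
| Approximate planning | 2 | CNF-SAT with $\log_2 N$ variables | 2 |
| Approximate planning, one terminal reward | 4 | One-in-three SAT with $\log N/\mathrm{polylog}(\lvert S\rvert/\delta)$ variables | 3 |
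| Exact or approximate MDP reformulation | 1 or 2, respectively | Size $N^{\Omega(1)}$, unconditionally | 4 |

Table 1: Summary of lower bounds. For exact problems, $N$ is the covering number at radius zero. For approximate problems, it is the covering number at radius $\delta$ of the beliefs reachable with non-negligible probability.

The proofs share one idea. A task can use the belief as a memory with $\log_2 N$ bits, without knowing how the reachable beliefs are arranged or how to reach any of them.

## Preliminaries

A *model* is a tuple $D=(S,A,Z,T,\Omega,b_0)$ of states, actions, observations, transition probabilities, observation probabilities and an initial belief. All probabilities are rational, and $\|D\|$ is the length of the encoding. Let $M_{a,z}$ be the matrix with entries $T(s,a,s')\Omega(a,s',z)$. For a history $h=a_1z_1\ldots a_tz_t$, let $M_h$ be the corresponding product. The probability of its observations given its actions, and the belief to which it leads, are

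$$P(h)=\|b_0M_h\|,\qquad b_h=b_0M_h/P(h).\tag{1}$$

All vector norms are $L^1$ norms. We write $\mathcal R^H(b_0)$ for the set of beliefs $b_h$ with $|h|\le H$ and $P(h)>0$.

**Definition 1.** *For $\delta\in[0,1]$, the covering number $N(H,\delta)$ is the least number of closed balls of radius $\delta$, centered at probability vectors, that cover $\mathcal R^H(b_0)$. The number $N(H,\delta,p)$ is defined in the same way, using only histories with $P(h)\ge p$.*

Thus $N(H,0)$ counts the reachable beliefs. A set with $\delta$-covering number $N$ contains $N$ points that are pairwise more than $\delta$ apart, because a maximal such family is a cover.

For two familiar kinds of model, the restriction to likely histories costs nothing. A *blind* model has one observation, so $P(h)=1$. A *deterministic* model has 0–1 transition and observation probabilities, and we take its initial belief to be uniform on a subset of $S$. Every possible history then has $P(h)\ge 1/|S|$.

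**Definition 2.** *A task $G$ on $D$ is a rooted acyclic graph whose current node is visible to the agent. It has four kinds of node.*

- *At a choice node, the agent selects a child.*
- *At a chance node, a child is drawn with given rational probabilities.*
- *At an action node, a given action is sent to $D$, and the observation selects the child.*
- *At a leaf, the agent receives a given reward $r(s)\in[-1,1]$, where $s$ is the hidden state.*

*The horizon of $G$ is the largest number of action nodes on a path.*

A task adds no hidden state and no sensor. Together with $D$, it forms an ordinary finite-horizon POMDP with mixed observability (Ong et al. 2010). The usual discounted objective, truncated at depth $H$ and multiplied by $1-\gamma$, is a task: before each action $a$, move with probability $1-\gamma$ to a leaf that pays $R(s,a)$.

Let $V_q(b)$ be the optimal value from node $q$ at belief $b$. It equals $\langle r,b\rangle$ at a leaf, a maximum at a choice node and an average at a chance node. At an action node,

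$$V_q(b)=\sum_z P(z\mid b,a)\,V_{q_z}(b^{a,z}).\tag{2}$$

*Planning* means computing the value of the root at $b_0$.

Our reductions are unconditional. To state them as dichotomies for classes of models, we use the nonuniform, almost-everywhere form of FPT ≠ W[1].

**Hypothesis 1.** *For every $c$ there is a $k$ such that, for all large $v$, detecting a $k$-clique in a $v$-vertex graph requires Boolean circuits of size greater than $v^c$.*

We do not assume the exponential time hypothesis, whose refutation was announced in 2026. See MIT Hardness Group (2026) and Molter (2026) for hypotheses that remain in use.

## A Planner Linear in the Covering Number

We begin with the upper bound against which the lower bounds will be measured. Algorithm 1 is a variant of the planner of Hsu, Lee, and Rong (2007). It replaces nearest-neighbor search with a random grid. When $\delta=0$, each cell is a single point.

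**Algorithm 1: Layered Grid Planning**

```
Input: model D, task G of horizon H, radius δ.
Take a grid of side 2δ|S|, and shift each axis independently
    by a uniformly random multiple of 2δ;
B_0 = {b_0};
for t = 0, ..., H-1 do
    compute all successors of the beliefs in B_t;
    B_{t+1} = one of these successors from each occupied cell;
Build the MDP on triples (node, t, b in B_t), replacing each
    successor belief by the representative of its cell;
Solve it by backward induction, to precision δ;
```

**Proposition 1.** *The MDP built by Algorithm 1 has a value within $2\delta|S|^2H$ of the value of the task. Its expected size and the expected running time are at most $N(H,\delta)$ times a polynomial in the input length.*

All proofs are given in the Appendix.

## The Covering Number and the Complexity of Exact Planning

A value function is convex in the belief, so one task cannot single out an arbitrary set of beliefs. A difference of two values can do so. By a *program* we mean a straight-line computation that starts from the numbers $b(s)$ and $1$ and uses the operations $u+v$, $-u$ and $\max(u,0)$.

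**Lemma 1.** *Given a program computing $f$, one can construct in polynomial time a task graph without action nodes, nodes $q^+$ and $q^-$, and an integer $j\ge0$ such that $V_{q^+}(b)-V_{q^-}(b)=2^{-j}f(b)$ for every belief $b$.*

This is the decomposition of a rectifier network into two convex functions (Zhang, Naitzat, and Lim 2018), expressed with choice and chance nodes. We apply it to a program that extracts the digits of the belief, hashes them in the manner of Valiant and Vazirani (1986), and passes the result to a circuit. This gives our first main result.

**Theorem 1.** *There is a randomized algorithm that takes any model $D$, a horizon $H$, and a Boolean circuit $C$ with $n$ inputs. In time polynomial in $\|D\|$, $H$ and the size of $C$, it outputs two tasks of horizon $H$ on $D$ with the following properties.*

1. *If $C$ is unsatisfiable, their values are equal.*
2. *If $C$ is satisfiable and $2^n\le N(H,0)$, their values differ with probability at least $1/2$.*

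The proof also shows that finding an optimal first move is equally hard. Since $N(H,0)\ge N(H,\delta)$, a large covering number at any radius is enough to apply the theorem.

**Corollary 1.** *Assume Hypothesis 1, and let $\mathcal D$ be any class of models. Exact planning for all tasks on models in $\mathcal D$ is possible in polynomial time if and only if $N(H,0)$ is bounded on $\mathcal D$ by a polynomial in $\|D\|$ and $H$.*

No closure or regularity condition is imposed on $\mathcal D$. Sparsity, symmetry or any other property of a model can make exact planning polynomial for all tasks only by making the covering number polynomial. In that case Algorithm 1 is already efficient.

## The Covering Number and the Complexity of Approximate Planning

The two values in Theorem 1 may be exponentially close. To obtain a large gap, we let the agent search for a useful belief itself and then check the belief that it has reached.

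### Tasks on Two Copies

Let $D^c$ consist of $c$ independent copies of $D$ that receive the same action, with all their observations visible. Its beliefs are products of beliefs of $D$. Its covering number at radius $c\delta$ is therefore at most $N(H,\delta)^c$.

Our tasks on $D^c$ begin with a *steering stage*. The agent takes up to $H$ actions. At any time it may quit with reward zero, or stop and move to a designated node. If the copies ever produce different observations, the task ends with reward zero. The belief on stopping after history $h$ is thus $b_h^{\otimes c}$. Writing $\rho(b)$ for the value of the designated node at $b^{\otimes c}$, the value $V^*$ of the task satisfies

$$V^*=0\ \text{ if }\rho\le0\text{ everywhere},\qquad V^*\ge P(h)^c\rho(b_h)\ \text{ for all possible }h\text{ with }|h|\le H.\tag{3}$$

For a function $\theta$ on $S$, write $\theta(b)=\sum_s b(s)\theta(s)$. With two copies, the reward $-(\theta(s)-v)(\theta(s')-v)$ has expectation $-(\theta(b)-v)^2$. A task can therefore ask the agent to announce $\theta(b)$ and charge it for an incorrect answer.

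We read one bit from each announcement. Given $n\ge1$ and $\delta>0$, put $\tau=1/(8n)$ and $L=\lceil n|S|/\delta\rceil$. Let $\xi\le\tau/8$ be the reciprocal of an integer. For $\sigma\in\{0,1\}$, let $W_\sigma$ contain the multiples of $\xi$ in $[0,L+1]$ whose fractional part lies in

$$\sigma/2+[\tau/2,\ 1/2-\tau/2].$$

The sets $W_0$ and $W_1$ are at least $\tau$ apart. Given $\theta_1,\ldots,\theta_n$, say that $b$ *spells* $x\in\{0,1\}^n$ if each $\theta_i(b)$ is within $\xi$ of $W_{x_i}$.

**Lemma 2.** *Let $\theta_i(s)=g_i(s)+u_i$, where the $g_i(s)$ and $u_i$ are independent and uniform on the multiples of $\xi$ in $[0,L)$ and $[0,1)$, respectively. Let $B$ consist of $2^n$ beliefs that are pairwise more than $\delta$ apart. For each $x\in\{0,1\}^n$, with probability at least $1/5$, some member of $B$ spells $x$.*

Periodic quantization of random projections has been used for signal coding (Boufounos 2012). It is useful here because one announced number is enough to check a bit.

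**Theorem 2.** *There is a randomized algorithm that takes any model $D$, a horizon $H$, a radius $\delta>0$, and a CNF formula $\varphi$ with $n$ variables and $m$ clauses of any width. In time polynomial in $\|D\|,H,1/\delta,n$ and $m$, it outputs a task of horizon $H$ on $D^2$ with the following properties.*

1. *If $\varphi$ is unsatisfiable, the value is zero.*
2. *If $\varphi$ is satisfiable and $2^n\le N(H,\delta,p)$, then with probability at least $1/5$ the value is $\Omega\big(p^2\delta^2/(mn^4|S|^2)\big)$.*

Call a class $\mathcal D$ *approximable* if all tasks on $D^2$, for $D\in\mathcal D$, can be solved to additive error $\varepsilon$ in randomized time polynomial in the input length and $1/\varepsilon$.

**Corollary 2.** *If $N(H,\delta)$ is bounded on $\mathcal D$ by a polynomial in $\|D\|,H$ and $1/\delta$, then $\mathcal D$ is approximable. Conversely, under Hypothesis 1, approximability implies that $N(H,\delta,p)$ is bounded by a polynomial in these quantities and $1/p$. For classes of blind or deterministic models, the three conditions are then equivalent.*

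### Varying Only the Reward

The preceding reductions vary the task graph. With four copies, hardness persists when the graph is fixed and very simple. A *stopping task* consists of the steering stage and a single designated leaf. For a blind model, it asks for an action sequence that maximizes an expected terminal reward.

We reduce from one-in-three SAT, which is NP-complete (Schaefer 1978). An instance is a set of triples of Boolean variables, and exactly one variable in each triple must be true.

**Theorem 3.** *Fix any $D,H,p$ and $\delta>0$. There is a number $\Lambda\le(2|S|/\delta)^{O(1)}$ with the following property. Every one-in-three instance with at most*

$$\lfloor\log_\Lambda N(H,\delta,p)\rfloor/\log_2\Lambda$$

*variables can be mapped to a reward for the stopping task on $D^4$. The value is zero for unsatisfiable instances and at least $p^2/\Lambda^{O(1)}$ for satisfiable ones. The map takes time $\Lambda^{O(1)}$, given advice that does not depend on the instance.*

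Suppose that, for some $\eta>0$ and all large $d$, one-in-three SAT on $d$ variables needs circuits of size $2^{d^\eta}$. For a class of blind or deterministic models, these stopping tasks can then be approximated in quasipolynomial time exactly when the covering numbers are quasipolynomial.

## The Covering Number and the Size of MDP Reformulations

Zhang, Littman, and Chen (2012) proposed replacing a POMDP by an MDP with one state for each ball of a cover. We now show, with no complexity assumption, that the size of any reward-independent replacement is at least a fixed power of the covering number.

Fix a task graph and leave its leaf rewards unspecified. They form a vector $r$ indexed by pairs of a leaf and a hidden state. Let $V^*(r)$ be the optimal value.

**Definition 3.** *An $\varepsilon$-reformulation of size $K$ is a polytope $X$, the affine image of a set defined by $K$ linear inequalities and any number of equations, such that*

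$$\Big|\max_{u\in X}\langle r,u\rangle-V^*(r)\Big|\le\varepsilon$$

*for every $r$ with entries in $[-1,1]$.*

Consider any acyclic or discounted MDP with $K$ state–action pairs whose transitions do not depend on $r$ and whose rewards are linear in $r$. If its value is always within $\varepsilon$ of $V^*(r)$, its occupancy measures give such a reformulation. This covers belief grids with or without interpolation, finite-window approximations, and Algorithm 1.

**Theorem 4.** *There is an absolute constant $c>0$ such that the following hold for every model $D$ and horizon $H$.*

1. *Some task graph of horizon $H$ on $D$, of size polynomial in $\|D\|$ and $H$, has only $0$-reformulations with $K+1\ge c\,N(H,0)^c$.*
2. *For $\delta,p\in(0,1]$, some task graph of horizon $H$ on $D^2$, of size polynomial in $\|D\|,H$ and $1/\delta$, has only $\varepsilon$-reformulations with $K+1\ge c\,N(H,\delta,p)^c$. Here $\varepsilon=p^2(\delta/2|S|)^{1/c}$.*

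The proof uses the factorization method of Yannakakis (1991), in the form developed by Fiorini et al. (2015) and Braun et al. (2015). The new step is to find their hard matrix among the regrets of policies in an arbitrary model.

## Classifying Individual Models

A benchmark is a single model, so its difficulty is usually a matter for experiments. Once tasks are allowed to vary, each model defines a computational problem of its own.

**Theorem 5.** *Fix a model in which every $M_{a,z}$ is invertible or has rank at most one. Exactly one of the following holds.*

1. *$N(H,0)=H^{O(1)}$, and exact planning for all tasks takes polynomial time.*
2. *$N(H,0)=2^{\Omega(H)}$, and exact planning is NP-hard under randomized reductions.*

*In the second case, for any $\eta\in(0,1)$, a planner running in time $N(H,0)^{1-\eta}$ times a polynomial would give a randomized algorithm for Circuit-SAT running in time $2^{(1-\eta)n}$ times a polynomial.*

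No such satisfiability algorithm is known, even for CNF formulas of unbounded width (Cygan et al. 2016; MIT Hardness Group 2026). Unless one exists, the exponent of the covering number in Proposition 1 is optimal for each of these models.

Theorem 5 applies to every model with two states. In Tiger, the belief is determined by the difference between two observation counts since the last door was opened. Hence $N(H,0)=2H+1$, and every task on Tiger is easy.

Now let the tiger change doors during each listening step with any fixed rational probability in $(0,1/2)$. The two listening matrices become positive and remain invertible. Their updates have different fixed points, since they multiply the odds by different factors. High powers of the two updates therefore send the simplex injectively into disjoint sets, and different words of equal length in these powers give different beliefs. An arbitrarily small drift thus makes exact planning NP-hard while leaving $|S|$, $|A|$ and $|Z|$ unchanged.

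The approximate case is less complete than the exact one.

**Open Problem.** Does Theorem 2 hold with one copy of the model? For noisy models, in which $N(H,\delta,p)$ can be far smaller than $N(H,\delta)$, which quantity determines the cost of planning to inverse-polynomial accuracy?

## Conclusion

This paper establishes a converse to the covering-number bound for POMDP planning. It has two main parts. First, the covering number determines which classes of models admit efficient planning for all tasks, under Hypothesis 1. This holds for exact planning on arbitrary models and for approximate planning on two copies of blind or deterministic models. Second, in the same settings, it determines the size of the smallest MDP reformulation up to a polynomial, unconditionally.

These results concern the hardest task on a model. A particular reward may still be easy on a model with a large covering number. A planner that beats the covering-number bound must therefore make use of the task or of the permitted error.

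## Appendix

**Proof of Proposition 1.** Let $\delta>0$. A ball of radius $\delta$ lies in a box of side $2\delta$. Each side of that box is cut by the grid with probability at most $1/|S|$, independently. The ball therefore meets at most $(1+1/|S|)^{|S|}\le e$ cells in expectation. Since $B_t\subseteq\mathcal R^H(b_0)$ has at most one point in each cell, $\mathbb E|B_t|\le eN(H,\delta)$. These points have polynomial bit length, and sorting groups their successors by cell.

Each $V_q$ is a maximum of linear functions with coefficients in $[-1,1]$, so it is 1-Lipschitz. A cell has diameter at most $2\delta|S|^2$. By (2), each action node adds at most this much error. Maxima and averages add none.

For $\delta=0$ there is no error, and $|B_t|\le N(H,0)$. The numbers $P(h)V_q(b_h)$ have a common denominator of polynomial length, so exact arithmetic takes polynomial time per state. □

**Proof of Lemma 1.** We construct a triple $(q^+,q^-,j)$ for each intermediate result. For an input $b(s)$ or $1$, let $q^+$ be the leaf with that expected reward, let $q^-$ be a zero leaf, and put $j=0$. We can increase $j$ by $i$ by placing above each of the two nodes a chance node that enters it with probability $2^{-i}$ and otherwise pays zero.

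For negation, exchange the nodes. For a sum, first equalize the exponents. Then average the two positive nodes, average the two negative nodes, and increase the exponent by one. For $\max(u,0)$, replace $q^+$ by a choice between $q^+$ and $q^-$, using

$$\max(V_{q^+},V_{q^-})-V_{q^-}=\max(V_{q^+}-V_{q^-},0).$$

Each operation adds a constant number of nodes, and no exponent exceeds the length of the program. □

**Proof of Theorem 1.** Let $\Delta$ be a common denominator of the entries of $b_0$ and all $M_{a,z}$, and put $Q=\Delta^{H+1}$. By (1), every coordinate of a belief in $\mathcal R^H(b_0)$ is a fraction with denominator at most $Q$. For such a fraction $y\in[0,1]$, define

$$\beta=\max\big(Q(2y-1)+1,0\big)-\max\big(Q(2y-1),0\big).$$

If $y\ge1/2$, then $\beta=1$. Otherwise $2y-1\le-1/Q$, and $\beta=0$. The number $2y-\beta$ is again such a fraction, so the operation can be repeated. Multiplication by $Q$ takes $O(\log Q)$ additions.

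A program of polynomial length can thus extract $\ell$ binary digits from every coordinate, where $2^\ell>Q^2$. Distinct fractions with denominators at most $Q$ differ by at least $Q^{-2}$. The resulting bit string, $\mathrm{code}(b)$, is therefore injective on $\mathcal R^H(b_0)$.

Draw a uniformly random affine map $\psi$ over $\mathbb F_2$ from these strings to $\{0,1\}^n$, and let

$$f(b)=C\big(\psi(\mathrm{code}(b))\big).$$

On bits, NOT is $1-u$ and AND is $\max(u+v-1,0)$. Hence a program of polynomial length computes $f$ on $\mathcal R^H(b_0)$. Apply Lemma 1 to it.

Both tasks begin with the same *random walk*. Chance nodes draw $t$ uniformly from $\{0,\ldots,H\}$ and then select $t$ uniformly random actions. One task continues to $q^+$ and the other to $q^-$. The agent makes no choice during the walk, so the difference of the values is $2^{-j}\,\mathbb E f(b)$. Here $f$ takes values in $\{0,1\}$, and every member of $\mathcal R^H(b_0)$ has positive probability. The difference is therefore positive exactly when some reachable belief hashes to a satisfying assignment.

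This proves the first claim. For the second, fix a satisfying assignment and let $Y$ count the beliefs hashed to it. Its mean is $\mu=2^{-n}N(H,0)\ge1$. Pairwise independence gives $\mathbb EY^2\le\mu+\mu^2$. By Cauchy–Schwarz, $\Pr[Y>0]\ge\mu^2/\mathbb EY^2\ge1/2$.

A nonzero difference is at least $\kappa=2^{-j}/((H+1)|A|^HQ)$. Offer the agent two moves. One leads with equal probabilities to the first task or to reward zero. The other leads with equal probabilities to the second task or to reward $\kappa/2$. The optimal move is unique and reveals whether the difference is zero. □

**Proof of Lemma 2.** Obtain $g_i(s)$ and $u_i$ by rounding down continuous uniform variables. Let $\tilde\theta_i$ be the function before rounding, so that $0\le\tilde\theta_i(b)-\theta_i(b)\le2\xi$. Let $E_b$ be the event that, for all $i$, the fractional part of $\tilde\theta_i(b)$ lies in $x_i/2+[\tau,1/2-\tau]$.

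On $E_b$, the largest multiple of $\xi$ not exceeding $\theta_i(b)$ is within $3\xi<\tau/2$ of $\tilde\theta_i(b)$. It belongs to $W_{x_i}$, so $b$ spells $x$.

The continuous shift makes $\tilde\theta_i(b)$ uniform modulo one and independent of the continuous vector $\tilde g_i$. Thus

$$\Pr[E_b]=(1/2-2\tau)^n=2^{-n}(1-1/(2n))^n\ge2^{-n-1}.$$

Distinct $b,b'\in B$ differ by more than $\delta/|S|$ in some coordinate. The difference $\tilde\theta_i(b')-\tilde\theta_i(b)=\langle\tilde g_i,b'-b\rangle$ therefore has an independent summand that is uniform on an interval of length at least $n$. Its density modulo one is at most $1+1/n$. Consequently,

$$\Pr[E_b\cap E_{b'}]\le(1+1/n)^n\Pr[E_b]\Pr[E_{b'}]\le e\Pr[E_b]\Pr[E_{b'}].$$

Let $Y$ count the events that occur. Its mean $\mu$ is at least $1/2$, and $\mathbb EY^2\le\mu+e\mu^2$. Hence $\Pr[Y>0]\ge1/(2+e)>1/5$. □

**Proof of Theorem 2.** We may assume that no clause is empty. Draw the functions in Lemma 2 with $\xi=\tau/(8m)$. After the steering stage, a chance node selects a uniformly random clause. The agent chooses one of its literals, say "$x_i=\sigma$", and a number $v\in W_\sigma$. It receives

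$$r(s,s')=\frac{\tau^2/(8m)-(\theta_i(s)-v)(\theta_i(s')-v)}{2(L+1)^2}\in[-1,1].$$

The task has polynomial size, and

$$2(L+1)^2\rho(b)=\frac{\tau^2}{8m}-\frac1m\sum_{\text{clauses}}\ \min_{(x_i=\sigma)\text{ in the clause}}\mathrm{dist}(\theta_i(b),W_\sigma)^2.\tag{4}$$

For any belief $b$, let $x_i(b)$ be the index of the set $W_\sigma$ nearer to $\theta_i(b)$, with ties broken arbitrarily. The other set is at distance at least $\tau/2$. If $\varphi$ is unsatisfiable, $x(b)$ falsifies some clause, which contributes at least $\tau^2/4$ to the sum in (4). So $\rho<0$ everywhere, and the value is zero by (3).

Suppose instead that $\varphi$ is satisfiable and $2^n\le N(H,\delta,p)$. By Lemma 2, with probability at least $1/5$, some $b_h$ with $|h|\le H$ and $P(h)\ge p$ spells a satisfying assignment. Each term of the sum in (4) is then at most $\xi^2$. It follows that $\rho(b_h)\ge\tau^2/(32m(L+1)^2)$, and (3) gives the claim. □

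**Proof of Corollaries 1 and 2.** The upper bounds follow from Proposition 1, applied to $D$ with $\delta=0$, or to $D^2$ with an inverse-polynomial radius.

For the lower bounds, encode $k$-clique on $v$ vertices with $k$ blocks of $\lceil\log_2v\rceil$ variables. For each two blocks, add a clause excluding each pair of labels that is not an edge. The formula has at most $4k^2v^2$ clauses and satisfies $2^n\le(2v)^k$.

In the exact case, put $v=\|D\|+H$ and $N=N(H,0)$. In the approximate case, put $v=\|D\|+H+\lceil1/\delta\rceil+\lceil1/p\rceil$ and $N=N(H,1/v,1/v)\ge N(H,\delta,p)$.

Suppose the class has an efficient planner. Whenever $N\ge(2v)^k$, Theorem 1 or 2 gives a randomized algorithm for $k$-clique on $v$ vertices, with $D$ and $H$ as advice. Repeat it until the error probability is below $2^{-v^2}$, and fix random bits that work for all graphs. For $v$ large relative to $k$, this gives circuits of size $v^c$, where $c$ does not depend on $k$. Choose $k$ for this $c$ by Hypothesis 1. Then $N<(2v)^k$ for all large $v$.

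Finally, blind and deterministic models satisfy $N(H,\delta)=N(H,\delta,1/|S|)$. □

**Proof of Theorem 3.** Put $g=100|S|^2$, $\ell=\lceil2g|S|/\delta\rceil$ and $\Lambda=3|S|(\ell+1)^2$. Take $N=N(H,\delta,p)$ beliefs that are pairwise more than $\delta$ apart, each reached with probability at least $p$. Replace each by the integer vector $(\lfloor\ell b(s)\rfloor)_s$. Any two of these vectors differ by at least $g$ in some coordinate.

We adapt a counting argument of Alon et al. (1997). A *box* of a set $B$ of vectors is a set of triples $(s_i,\alpha_i,\beta_i)$, with distinct $s_i$ and $\beta_i-\alpha_i\ge g$, such that every choice of $\alpha_i$ or $\beta_i$ at the coordinates $s_i$ occurs in $B$. Let $t(B)$ count the boxes, including the empty one.

Suppose $|B|\ge2$, and form $\lfloor|B|/2\rfloor$ disjoint pairs. Each pair is separated by some triple. One triple $(s,\alpha,\beta)$ therefore separates at least $|B|/\Lambda$ pairs. Let $B_\alpha$ and $B_\beta$ be the subsets with these values at $s$. A box of either subset is a box of $B$ that does not use $s$. A box of both can also be extended by $(s,\alpha,\beta)$. Hence

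$$t(B)\ge t(B_\alpha)+t(B_\beta).$$

By induction, our $N$ vectors have at least $2^{\lfloor\log_\Lambda N\rfloor}$ boxes. At most $\Lambda^d$ boxes have $d$ or fewer triples. Some box thus has $d\ge\lfloor\log_\Lambda N\rfloor/\log_2\Lambda$ triples, and necessarily $d\le|S|$. This box is the advice.

Define $y_i(b)=(\ell b(s_i)-\alpha_i)/(\beta_i-\alpha_i)$. Every point of $\{0,1\}^d$ is within $1/g$, in each coordinate, of $y(b)$ for one of our beliefs. For a one-in-three instance, put

$$F(y)=\sum_i y_i^2(1-y_i)^2+\sum_{\text{triples }\{i,j,k\}}(y_i+y_j+y_k-1)^2.$$

If $F(y)<1/100$ for a real vector $y$, each coordinate is within $1/5$ of $0$ or $1$. After rounding, the sum on every triple is within $7/10$ of one, and so equals one. Thus $F\ge1/100$ everywhere for an unsatisfiable instance. For a satisfiable instance, one of our beliefs has $F(y(b))\le13|S|^3/g^2<1/400$.

Using $\sum_s b(s)=1$, write $1/200-F(y(b))$ as $\langle r,b^{\otimes4}\rangle$. The entries of $r$ have magnitude $\Lambda^{O(1)}$. Scale them into $[-1,1]$ and apply (3). □

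**Proof of Theorem 4.** Let $N$ be the covering number in the relevant part, and put $n=\lfloor\log_2N\rfloor$. We may assume that $n$ is large, by decreasing $c$.

*Choosing the bits.* In part 1, fix a map $\psi$ from the proof of Theorem 1 under which reachable beliefs hash to at least $2^n/5$ strings. In part 2, take $\xi=\tau/(8n^2)$ and fix functions from Lemma 2 for which at least $2^n/5$ strings are spelled by beliefs with $|h|\le H$ and $P(h)\ge p$. Both choices exist by averaging.

Sauer's lemma (1972) says that a family of more than $\sum_{i<d}\binom ni$ binary strings realizes all patterns on some $d$ coordinates. Keep such coordinates, with $d\ge n/4-3$ and $d\equiv3\pmod4$.

In each part we construct one graph, rewards $r_y$, and policies $\pi_x$, for $x,y\in\{0,1\}^d$, such that

$$V^*(r_y)-V^{\pi_x}(r_y)=w_x\big[(1-\langle y,x\rangle)^2+e_x\big],\qquad w_x>0,\quad 0\le e_x\le n^{-2}.\tag{5}$$

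*Construction for part 1.* Write $(1-\langle y,x\rangle)^2=\sum_f c_f(y)f(x)$, where $f$ ranges over the monomials $1$, $x_i$ and $x_ix_k$ with $i<k$. The coefficients satisfy $|c_f|\le2$. Let $x(b)$ be the retained hash bits. Apply Lemma 1 to each $f(x(b))$, with a common exponent, to obtain nodes $q_f^\pm$.

After the random walk, the agent chooses branch 0 or branch 1. Each branch draws uniformly from its own disjoint copies of the graphs below all the nodes $q_f^\pm$. In branch 0, multiply every reward by $1/2$. In branch 1, multiply the rewards below $q_f^\pm$ by $1/2\mp c_f(y)/8$.

All multipliers are positive, so optimal play below these nodes does not depend on $y$. At belief $b$, branch 1 is worse than branch 0 by a fixed positive multiple of $(1-\langle y,x(b)\rangle)^2$. Let $\pi_x$ choose branch 1 exactly when $x(b)=x$, and play optimally below the branch. This gives (5) with $e_x=0$.

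*Construction for part 2.* After the steering stage, draw $(i,k)$ uniformly from $\{1,\ldots,d\}^2$. The agent announces $v\in W_\sigma$ and $v'\in W_{\sigma'}$, for bits $\sigma,\sigma'$ of its choice. Put $\lambda=8/\tau^2$ and $\kappa=1/(1+2\lambda(L+1)^2)$. As in Theorem 2, there is a leaf reward in $[-1,1]$ whose expectation is $-\kappa$ times the cost

$$\Big(\frac1d-y_i\sigma\Big)\Big(\frac1d-y_k\sigma'\Big)+\lambda(\theta_i(b)-v)^2+\lambda(\theta_k(b)-v')^2.$$

The first term lies in $[-1,1]$. If an announced bit differs from the nearest-set bit in $x(b)$, the remaining terms total at least 2. The cost is therefore always at least the first term evaluated at $x(b)$. Its average is at least $(1-\langle y,x(b)\rangle)^2/d^2\ge0$. Since the agent may quit, $V^*(r_y)=0$.

Let $\pi_x$ follow a history $h$ with $P(h)\ge p$ whose belief spells $x$, quitting if the observations deviate. It then announces numbers in the corresponding sets $W_{x_i}$ that are accurate to within $\xi$. This gives (5) with $w_x=\kappa P(h)^2/d^2$ and $e_x\le2\lambda\xi^2d^2\le n^{-2}$.

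A volume bound gives $N\le(3/\delta)^{|S|}$. For small enough $c$, the stated $\varepsilon$ is therefore at most $\kappa p^2/n^4\le w_x/n^2$.

*Factorization.* Let $X$ be a reformulation of size $K$. Let $\bar u_x$ be the joint distribution of the final leaf and hidden state under $\pi_x$, so that $V^{\pi_x}(r)=\langle r,\bar u_x\rangle$. By the minimax theorem,

$$\min_{u\in X}\|\bar u_x-u\|=\max_{\|r\|_\infty\le1}\Big(\langle r,\bar u_x\rangle-\max_{u\in X}\langle r,u\rangle\Big)\le\varepsilon.$$

Let $u_x$ attain this minimum, and define

$$J(y,x)=\big(V^*(r_y)+\varepsilon-\langle r_y,u_x\rangle\big)/w_x.$$

By (5), $J(y,x)-(1-\langle y,x\rangle)^2$ lies in $[0,3/n^2]$. In particular, all entries of $J$ are at most $n^2$.

The inequality $\langle r_y,u\rangle\le V^*(r_y)+\varepsilon$ is valid on $X$. By Farkas' lemma, its slack is a nonnegative constant plus a nonnegative combination of the $K$ defining slacks, evaluated at a preimage of $u$. Hence $J$ is a sum of $K+1$ nonnegative matrices of rank at most one.

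Consider pairs of subsets of $\{1,\ldots,d\}$, each of size $(d+1)/4$. Let $\mu_0$ be uniform on the disjoint pairs, and let $\mu_1$ be uniform on the pairs with exactly one common element. Razborov (1992) proved that there are absolute constants $\alpha,\beta>0$ such that, for large $d$, every product set $E$ satisfies

$$\mu_1(E)\ge\alpha\mu_0(E)-2^{-\beta d}.$$

A nonnegative rank-one matrix with entries at most $n^2$ is $n^2$ times an average of indicators of product sets. To see this, scale its two factors into $[0,1]$ and threshold them independently at random. Summing over the $K+1$ terms gives

$$3/n^2\ \ge\ \mathbb E_{\mu_1}J\ \ge\ \alpha\,\mathbb E_{\mu_0}J-(K+1)n^22^{-\beta d}.$$

Since $\mathbb E_{\mu_0}J\ge1$, we obtain $K+1\ge\alpha2^{\beta d}/(2n^2)=N^{\Omega(1)}$. □

**Proof of Theorem 5.** A matrix of rank one produces the same belief whenever it applies. Every reachable belief is thus obtained from one of finitely many reachable *seeds* by a word in the invertible matrices. All such words have positive probability. It suffices to show that the orbit $O$ of each seed grows either polynomially or exponentially. Let $o(H)$ count its points up to depth $H$.

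Let $Y$ be the Zariski closure of $O$ in complex projective space. Each invertible generator $M$ satisfies $YM\subseteq Y$. The descending chain of closed sets $YM^i$ stabilizes, so $YM=Y$. The invertible matrices preserving $Y$ form an algebraic group, and those fixing $Y$ pointwise form a closed normal subgroup. The quotient is again a linear algebraic group (Borel 1991, Theorem 6.8).

Let $\Gamma$ be the monoid generated by our matrices in this quotient, and let $g(H)$ count its elements of length at most $H$. By the same chain condition, the pointwise stabilizer of $Y$ is the common stabilizer of finitely many points of $O$. Say there are $k$ of them, all of depth at most $t$. An element of $\Gamma$ is determined by their images, so

$$o(H)\le g(H)\le o(H+t)^k.$$

Okniński and Salwa (1995) proved that a finitely generated semigroup of invertible matrices either contains a free subsemigroup on two generators or generates a group with a nilpotent subgroup of finite index. In the first case $g$ grows exponentially. In the second it grows polynomially (Wolf 1968). The same alternative follows for $o(H)$ and hence for $N(H,0)$.

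With polynomial growth, apply Proposition 1. With exponential growth, the least $H$ satisfying $N(H,0)\ge2^n$ is $O(n)$, and Theorem 1 gives NP-hardness. For this $H$ we also have $N(H,0)\le(|A||Z|+1)2^n$. Given the faster planner, run the reduction for every horizon up to $O(n)$, stopping each run after $2^{(1-\eta)n}$ times a suitable polynomial number of steps. No completed run accepts an unsatisfiable circuit. The run at the least adequate horizon finishes, and it accepts a satisfiable circuit with probability at least $1/2$. □
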